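# A Short Proof of the Classification Accuracy Theorem for MWPCR

Claude

*Autonomous unpublished manuscript*

## 1 Theoretical Properties of the MWPCR Classifier

In this section, we revisit Theorem 6 in the supplement to Zhu, Shen, Peng, and Liu (2017), hereafter ZSPL. It is their main result on multiscale weighted principal component regression (MWPCR), and it gives the limiting misclassification rate under a single spike model.

The theorem is not correct as printed. We state it with three repairs, each of which is shown to be needed in Section 1.3. We also weaken its signal condition and evaluate the limit in closed form. The proof in Section 2 quotes no matrix concentration inequality and no eigenvector perturbation theorem.

### 1.1 Setup

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The training sample has $n_0$ observations with label $y_i=0$, followed by $n_1=n-n_0$ with label $y_i=1$, and

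$$x_i=\mu_{y_i}+\sqrt{\lambda}\,\xi_i e_1+\sigma\epsilon_i. \tag{1}$$

Here $e_1$ is the first coordinate vector of $\mathbb R^p$, and all $\xi_i\sim N(0,1)$ and $\epsilon_i\sim N(0,I_p)$ are independent. As in the proof of ZSPL, the weight matrix $Q$ is a nonrandom $p\times q$ matrix with $\|Q\|\le1$. Every parameter except $\sigma>0$ may depend on $n$, and limits are taken as $n\to\infty$. Put

$$\gamma=n_0/n,\qquad \kappa=\gamma(1-\gamma),\qquad \omega=\sqrt{n_1/n_0},\qquad t=\operatorname{tr}(QQ^T),$$

$$d=Q^T(\mu_0-\mu_1),\qquad b=\sqrt\lambda\,Q^Te_1,\qquad D=\|d\|,\qquad R_0=\frac{\|b\|^2}{D^2},\qquad \rho=\frac{b^Td}{\|b\|D},$$

with $\rho=0$ if $b=0$. ZSPL denote $\gamma$, $\rho$, and $\lambda$ by $\rho_{n,1}$, $\rho_{Q,12}$, and $\tilde\lambda_1$.

Let $\hat\mu_0$ and $\hat\mu_1$ be the class sample means, $\hat\mu$ the overall sample mean, and $\hat d=Q^T(\hat\mu_0-\hat\mu_1)$. Let $Y$ be the $n\times q$ matrix with rows $(x_i-\hat\mu)^TQ$. The first principal direction $\hat v$ maximizes $\|Yu\|$ over unit vectors $u$, and the rule $\hat\delta$ assigns $x$ to Class 0 when

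$$(x-\hat\mu)^TQ\hat v\,\hat v^T\hat d>0.$$

Almost surely $\hat v^T\hat d\ne0$ (Lemma 2), and we choose the sign of $\hat v$ to make it positive. Given the training sample, a new observation from Class 0 is then misclassified with probability

$$W(\hat\delta)=1-\Phi(\psi_0),\qquad \psi_0=\frac{\hat v^TQ^T(\mu_0-\hat\mu)}{\tau(\hat v)},\qquad \tau(u)=\sqrt{(u^Tb)^2+\sigma^2\|Qu\|^2}, \tag{2}$$

where $\Phi$ is the standard normal distribution function.

### 1.2 Classification Accuracy

ZSPL assert that $W(\hat\delta)\xrightarrow{p}1-\Phi(\alpha_0D)$, for a positive constant $\alpha_0$ whose value is not displayed, under the following conditions.

(A.1) $t/(nD^2)\to0$.

(A.2) $D^2/\log n\to\infty$.

(A.3) $R_0<\infty$ if $\rho\ne0$, and $R_0<1-\delta_0$ for some $\delta_0>0$ if $\rho=0$.

We work under the conditions below, in which $c>0$ is a constant and $n$ is large.

(B.1) $t/(nD^2)\to0$ and $D\to\infty$.

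(B.2) $\kappa\ge c$.

(B.3) $\max\{|\rho|,\ |\kappa-R_0|/(\kappa+R_0)\}\ge c$.

Let $v$ be a leading unit eigenvector of $\kappa dd^T+bb^T$. It lies in the range of $Q^T$, so $\tau(v)>0$. Define $\alpha_0$ and $\theta\in[0,\pi/2]$ by

$$\alpha_0=\frac{(1-\gamma)|v^Td|}{D\,\tau(v)},\qquad \cos2\theta=\frac{\kappa-R_0}{\sqrt{(\kappa-R_0)^2+4\kappa R_0\rho^2}}. \tag{3}$$

**Theorem 1** *Under (B.1)–(B.3), with the convention $\cot0=\infty$,*

$$W(\hat\delta)=1-\Phi(\alpha_0D)+o_p(1)=1-\Phi(\omega\cot\theta)+o_p(1). \tag{4}$$

*Moreover, $\alpha_0>0$ except when $\rho=0$ and $R_0>\kappa$.*

Condition (B.1) removes the logarithm from (A.2), and no upper bound on $R_0$ is required. The three repairs are as follows.

First, $\alpha_0$ is nonrandom but depends on $n$. With a fixed positive $\alpha_0$, the printed assertion would mean $W(\hat\delta)\xrightarrow{p}0$. By (4), this holds exactly when $\theta\to0$, for example when $R_0\to0$, or when $\rho=0$ and $R_0<\kappa$.

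Second, (B.2) keeps both class proportions away from zero. ZSPL do not state this condition, but their Step (III) uses it to bound $n_0^{-1}+n_1^{-1}$ by $C/n$.

Third, the critical value of $R_0$ at $\rho=0$ is $\kappa$ rather than $1$. The ratio $K_{n,2}/K_{n,1}$ in their proof is asymptotic to $R_0/\kappa$, and their last display replaces it by $R_0$. Condition (B.3) allows both sides of the critical value. Given (B.2), Theorem 1 therefore covers every sequence satisfying (A.1)–(A.3), except those for which $(\rho,R_0-\kappa)$ has $(0,0)$ as a limit point. For such sequences, the conclusion can fail for every nonrandom choice of $\alpha_0$.

In their display (47), ZSPL also approximate $\psi_0$ itself by $\alpha_0D$. This intermediate claim is false in general (Example 2 (c)). Our proof yields it in two natural cases, the first of which includes a fixed spike $\lambda$.

**Corollary 1** *Suppose that (B.1)–(B.3) hold and $\alpha_0$ is bounded. If either (a) $\|b\|$ is bounded, or (b) $R_0$ is bounded and $|\rho|\ge c$, then $\psi_0/(\alpha_0D)\xrightarrow{p}1$.*

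The only earlier argument for the theorem that we know is that of ZSPL. It approximates the sample covariance matrix by a random rank-two matrix, computes the eigenvectors of that matrix explicitly, and applies the matrix Bernstein inequality (Tropp, 2012) and a Davis–Kahan theorem (Yu et al., 2015). We keep their idea of a rank-two approximation and their decomposition of $\mu_0-\hat\mu$. The simplification comes from comparing $\|Yu\|$ directly with a nonrandom seminorm. The triangle inequality then takes care of the cross terms between signal and noise, and no random eigenvector has to be computed.

Among related results, Chang (1983) showed that leading principal components need not separate two normal populations. Niu et al. (2015) showed that, for a spiked population, keeping enough components loses no discriminant information. Bing and Wegkamp (2023) obtained excess risk rates for a different classifier, which keeps one component per latent factor. Their measure of noise corresponds to the quantity $1+t/n$ behind (B.1).

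### 1.3 Counterexamples

In this subsection, we take $\sigma=1$ and $p=n$, with $n$ even. Both examples satisfy (A.1)–(A.3), and their claims are verified in Section 2.4.

**Example 1** Let $Q=e_1$, $\mu_0-\mu_1=ne_1$, and $\lambda=n^2$, so that $\rho=R_0=1$.

(a) If $n_0=n_1$, then $W(\hat\delta)\xrightarrow{p}1-\Phi(1/2)$. Hence $\alpha_0$ cannot be a fixed positive number.

(b) If $n_0=1$, then $W(\hat\delta)$ has a nondegenerate limiting distribution. Hence (B.2) cannot be dropped.

**Example 2** Let $n_0=n_1$, $Q=[e_2,e_1]$, $\mu_0-\mu_1=ne_2$, and $\lambda=r^2n^2/4$ with $0<r<2$. Then $\rho=0$, $\kappa=1/4$, and $R_0=r^2/4$.

(a) If $r>1$, then $W(\hat\delta)\xrightarrow{p}1/2$, the error rate of random guessing.

(b) If $r=1$, then $W(\hat\delta)$ has a nondegenerate limiting distribution. Hence (B.3) cannot be dropped.

(c) If $r<1$, then $\alpha_0D=n/2$, whereas $\psi_0=O_p(\sqrt n)$.

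## 2 Proofs

Section 2.1 contains two lemmas. Theorem 1, Corollary 1, and the examples are treated in Sections 2.2, 2.3, and 2.4.

### 2.1 Lemmas

The first lemma controls the noise. The bound is known; see Bunea et al. (2020) for a proof by discretization. We instead average over a ball, a device used by Zhivotovskiy (2021, Section 2.1), who builds on work of Catoni. Liu et al. (2025) use a similar average.

**Lemma 1** *If $Z$ has $n$ independent $N(0,Q^TQ)$ rows, then $E\|Z\|^2\le23n+8t$.*

**Proof of Lemma 1.** Let $\ell_j\in[0,1]$ be the eigenvalues of $Q^TQ$. For $a$ in the unit ball of $\mathbb R^n$, we have $Z^Ta\sim N(0,\|a\|^2Q^TQ)$, so

$$E\exp(\|Z^Ta\|^2/4)\le\prod_j(1-\ell_j/2)^{-1/2}\le e^{t/2}. \tag{5}$$

For fixed $Z$, let $a_*$ be a leading left singular vector of unit length. The ball with center $3a_*/4$ and radius $1/4$ lies in the unit ball and fills a fraction $4^{-n}$ of it. On this smaller ball, $\|Z^Ta\|\ge\|Z\|\,|a_*^Ta|\ge\|Z\|/2$. Averaging (5) over the unit ball and using Fubini's theorem therefore gives

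$$4^{-n}E\exp(\|Z\|^2/16)\le e^{t/2}.$$

By Jensen's inequality, $E\|Z\|^2\le16n\log4+8t$. ∎

The second lemma serves only to justify formula (2), which ZSPL take as their starting point.

**Lemma 2** *If $n\ge3$ and $Q\neq0$, then $\hat v^T\hat d\ne0$ almost surely.*

**Proof of Lemma 2.** Write $Y^TY=S+n\kappa\hat d\hat d^T$, where the within-class scatter matrix $S$ is almost surely nonzero and is independent of $\hat d$. A leading unit eigenvector $u$ of $S$ lies in the range of $Q^T$. Given $S$, the variable $u^T\hat d$ is thus normal with positive variance. Almost surely, then, $\|Y\hat v\|^2\ge\|Yu\|^2>\|S\|\ge\hat v^TS\hat v$, which forces $\hat v^T\hat d\ne0$. ∎

### 2.2 Proof of Theorem 1

Let $B=[\sqrt\kappa\,d,\ b]$ and $L=\|B\|$, so that $\|B^Tv\|=L$. Since $L\ge\max(\sqrt\kappa D,\|b\|)$, Conditions (B.1) and (B.2) give

$$1+t/n=o(L^2). \tag{6}$$

The argument has three steps:

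- Step (I) computes $B^Tv$.
- Step (II) shows that $\hat v$ is close to $v$.
- Step (III) substitutes these facts into (2).

**Step (I).** The matrix

$$B^TB=D^2\begin{pmatrix}\kappa&\rho\sqrt{\kappa R_0}\\ \rho\sqrt{\kappa R_0}&R_0\end{pmatrix}$$

has eigenvalues $L^2$ and $L^2-g$, where $g=D^2\sqrt{(\kappa-R_0)^2+4\kappa R_0\rho^2}$. Put $m=(\kappa-R_0)/(\kappa+R_0)$. Since $L^2\le D^2(\kappa+R_0)$, Condition (B.3) gives

$$g/L^2\ge\sqrt{m^2+(1-m^2)\rho^2}\ge\max(|m|,|\rho|)\ge c. \tag{7}$$

The vector $h=B^Tv/L$ is a leading unit eigenvector of $B^TB$, so $B^TB=(L^2-g)I_2+g\,hh^T$. Subtracting the two diagonal entries gives $h_1^2-h_2^2=\cos2\theta$. Hence

$$\sqrt\kappa\,|v^Td|=L\cos\theta,\qquad |v^Tb|=L\sin\theta. \tag{8}$$

In particular, $\alpha_0=0$ exactly when $\theta=\pi/2$, that is, when $\rho=0$ and $R_0>\kappa$.

**Step (II).** Let $H$ be the $n\times n$ centering projection, let $Z$ have rows $\epsilon_i^TQ$, and put $s_i=(1-\gamma-y_i)/\sqrt\kappa$. Then $Hs=s$ and $\|s\|^2=n$, and model (1) reads

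$$n^{-1/2}Y=FB^T+\sigma n^{-1/2}HZ,\qquad F=n^{-1/2}[s,\ H\xi]. \tag{9}$$

Because $s^T\xi/n\sim N(0,1/n)$ and $\|H\xi\|^2\sim\chi^2_{n-1}$, we have $F^TF\xrightarrow{p}I_2$. Lemma 1 and (6) give $n^{-1/2}\|Z\|=o_p(L)$. By the triangle inequality,

$$\sup_{\|u\|=1}\Big|\,n^{-1/2}\|Yu\|-\|B^Tu\|\,\Big|=o_p(L).$$

Since $\|Y\hat v\|\ge\|Yv\|$, it follows that $\|B^T\hat v\|\ge L-o_p(L)$. On the other hand, expanding $\hat v$ in eigenvectors of $BB^T$ gives the usual curvature bound (cf. Vu and Lei, 2013),

$$\|B^T\hat v\|^2\le L^2-g\{1-(\hat v^Tv)^2\}.$$

By (7), $(\hat v^Tv)^2\xrightarrow{p}1$. The sign of $v$ is immaterial in (3) and (8), so we may choose it such that

$$\|\hat v-v\|\xrightarrow{p}0. \tag{10}$$

**Step (III).** For $k=0,1$, (6) and (B.2) give

$$E\|Q^T(\hat\mu_k-\mu_k)\|^2=(\|b\|^2+\sigma^2t)/n_k=o(L^2).$$

Now $\mu_0-\hat\mu=(1-\gamma)(\hat\mu_0-\hat\mu_1)+(\mu_0-\hat\mu_0)$ and $\hat v^T\hat d=|\hat v^T\hat d|$. Also, $0\le\tau(u)-|u^Tb|\le\sigma$ for every unit vector $u$. The numerator and denominator of $\psi_0$ therefore satisfy

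$$\hat v^TQ^T(\mu_0-\hat\mu)=(1-\gamma)|\hat v^Td|+o_p(L),\qquad \tau(\hat v)=|\hat v^Tb|+o_p(L). \tag{11}$$

By (10), $B^T\hat v=B^Tv+o_p(L)$. Using (8) and $(1-\gamma)/\sqrt\kappa=\omega$, we obtain

$$L^{-1}\big(\hat v^TQ^T(\mu_0-\hat\mu),\ \tau(\hat v)\big)=(\omega\cos\theta,\ \sin\theta)+o_p(1),$$

$$L^{-1}\big((1-\gamma)|v^Td|,\ \tau(v)\big)=(\omega\cos\theta,\ \sin\theta)+o(1).$$

The function $f(z_1,z_2)=1-\Phi(z_1/z_2)$ extends continuously to the closed upper half-plane with the origin removed. By (B.2), the points $(\omega\cos\theta,\sin\theta)$ stay in a compact subset of this domain, and $f$ is uniformly continuous on a neighborhood of that subset. The values of $f$ at the two left-hand sides are $W(\hat\delta)$ and $1-\Phi(\alpha_0D)$, so (4) follows. ∎

### 2.3 Proof of Corollary 1

We first check that $|v^Td|/D$ is bounded away from zero and that $\|b\|=O(1+\tau(v))$. In case (a), $R_0\to0$, so $\theta\to0$, and (8) gives $|v^Td|\ge D\cos\theta$.

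In case (b), replace $b$ by $-b$ if necessary so that $\rho>0$. The off-diagonal entry $gh_1h_2$ of $B^TB$ is then positive. Thus, up to sign, $v=Bh/L$ is a positive combination of $d$ and $b$, and its angle with either vector is at most the angle between them. This gives $|v^Td|\ge\rho D$ and $\tau(v)\ge|v^Tb|\ge\rho\|b\|$.

In both cases, boundedness of $\alpha_0$ now keeps $\tau(v)$ away from zero, so $\|b\|+\sigma=O(\tau(v))$. Since $\tau$ is a seminorm, (10) yields

$$|\tau(\hat v)-\tau(v)|\le(\|b\|+\sigma)\|\hat v-v\|=o_p(\tau(v)).$$

Finally, $L=O(D)$, so by (10) and (11) the numerator of $\psi_0$ is $(1-\gamma)|v^Td|\{1+o_p(1)\}$. ∎

### 2.4 Verification of Examples 1 and 2

In Example 1 (a), $\omega=1$ and $\cos2\theta=-3/5$, so $\cot\theta=1/2$. In Example 2 (a), $\theta=\pi/2$. Both claims follow from Theorem 1.

In Example 1 (b), $\hat d/n=1+\xi_1+o_p(1)$ and $\hat v=\operatorname{sign}(\hat d)$. Both $Q^T(\mu_0-\hat\mu)/n$ and $\tau(\hat v)/n$ tend to $1$ in probability. Hence $\psi_0$ converges in distribution to $\operatorname{sign}(1+\xi_1)$, which is not constant.

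For the rest of Example 2 we use (9) and (11), neither of which relies on (B.3). Here $B=(n/2)\Lambda$ with $\Lambda=\operatorname{diag}(1,r)$, and $t=2$. By (9), Lemma 1, and the central limit theorem,

$$M:=4n^{-3}Y^TY=\Lambda F^TF\Lambda+O_p(n^{-1}),\qquad \sqrt n\,(F^TF-I_2)\xrightarrow{d}G=\begin{pmatrix}0&\zeta_1\\ \zeta_1&\sqrt2\,\zeta_2\end{pmatrix},$$

where $\zeta_1$ and $\zeta_2$ are independent standard normal variables.

If $r=1$, then $\hat v$ is the leading eigenvector of $\sqrt n(M-I_2)$, which converges in distribution to $G$. Almost surely, $G$ has distinct eigenvalues and its leading eigenvector $(u_1,u_2)$ has nonzero coordinates. By (11) and the continuous mapping theorem, $\psi_0\xrightarrow{d}|u_1/u_2|$. This limit exceeds $1$ exactly when $\zeta_2<0$, so it is nondegenerate.

If $r<1$, then $v=(1,0)^T$ and $\alpha_0=1/2$. Since $M\xrightarrow{p}\Lambda^2$, the first coordinate of $\hat v=(\hat v_1,\hat v_2)^T$ satisfies $|\hat v_1|\xrightarrow{p}1$. The eigenvector equation $(\|M\|-M_{22})\hat v_2=M_{21}\hat v_1$ then gives

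$$\sqrt n\,|\hat v_2|\xrightarrow{d}r|\zeta_1|/(1-r^2).$$

As $\tau(\hat v)\ge rn|\hat v_2|/2$, we have $1/\tau(\hat v)=O_p(n^{-1/2})$. The numerator of $\psi_0$ is $O_p(n)$ by (11), so $\psi_0=O_p(\sqrt n)$. ∎
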